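# The hard case of the trust-region subproblem with a black-box preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lanczos method for the $M$-norm trust-region subproblem needs only products with the Hessian $H$ and solves with the preconditioner $M$. When $M=I$, a random restart deals with the hard case at a cost logarithmic in the dimension $n$. We show that no such remedy exists for black-box preconditioners of unrestricted condition number.

Consider any randomized method, in exact arithmetic, which is allowed $a$ products with $H$ or $M$ and $b$ solves, where $a$ and $b$ are fixed and $a+b\le n-2$. There are problems, with every eigenvalue of $M^{-1}H$ arbitrarily close to $\pm1$, on which its chance of obtaining any given fraction of the optimal decrease is arbitrarily small. For fixed accuracy and a bounded preconditioned spectrum, this threshold is sharp to within $O(\log n)$ operations, for every division of the work which leaves logarithmically many operations of each kind. A condition number $n^{O(n)}$ is enough to force about $n/4$ operations.

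## 1 Introduction

Each iteration of a trust-region method requires an approximate minimizer of a quadratic model within an ellipsoid. For large problems, the ellipsoid is often defined by a preconditioner $M$ for the model Hessian $H$. A standard solver is then the generalized Lanczos trust-region (GLTR) method of Gould, Lucidi, Roma and Toint (1997). One of its attractions is that $M$ may be a *black box*: a procedure which returns $M^{-1}v$ is enough.

GLTR searches the Krylov space generated by the gradient. It may therefore miss the solution in the *hard case*, where the gradient has no component along the leftmost eigenvector. Its authors mention restarting from a random vector, but caution that the leftmost eigenvalue may remain hidden until every invariant subspace has been explored.

Later work appears to have removed this worry. Kuczyński and Woźniakowski (1992) analysed the Lanczos method with a random start, and Hazan and Koren (2016) gave a fast randomized algorithm which covers the hard case. For $M=I$ and a bounded spectrum, Carmon and Duchi (2018) proved that adding one random Krylov space gives an error of $\epsilon\Delta^2$, where $\Delta$ is the radius, after $O(\epsilon^{-1/2}\log n)$ products.

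A change of variables reduces a general $M$ to the identity, and the preconditioned Lanczos method makes this change implicitly. However, the random vector must be isotropic in the *new* variables, and the usual way to draw such a vector needs a factor of $M$. For an ordinary random vector, the guarantee deteriorates with the condition number of $M$ (see Ge, Jin, Kakade, Netrapalli and Sidford, 2016). One might hope that a better method would depend only on the spectrum of $M^{-1}H$ and on $\log n$.

In this paper we show that this hope is false, and we locate the true threshold. Suppose that a method may use $a$ products and $b$ solves, with $a+b\le n-2$. If $\mathrm{cond}(M)$ is unrestricted, the leftmost eigenvector can be hidden from the method. This is so for any prescribed spectrum of $M^{-1}H$, up to an arbitrarily small perturbation. On the other hand, any combination of $n$ products and solves suffices to draw an exactly isotropic vector. Thus the original caution is justified, in the worst case, even for randomized methods.

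The closest lower bounds that we know concern $M=I$. Carmon and Duchi (2018) treat deterministic methods. For randomized methods, Simchowitz, El Alaoui and Recht (2018) show that the factor $\log n$ is needed to find an extreme eigenvector. Braverman, Hazan, Simchowitz and Woodworth (2020) obtain a bound of order $n$ for eigenvalue accuracies of order $n^{-2}$. At fixed accuracy, the upper bounds above exclude a linear bound for $M=I$. Arguments based on a random rotation (Chewi, de Dios Pont, Li, Lu and Narayanan, 2023; for linear systems, Dereziński, Epperly and Meyer, 2026, and Shamir, 2026) work in dimensions much larger than the number of products.

From Simchowitz et al. we borrow the idea of following the component along a planted direction, and the conditioning of a Gaussian matrix on adaptive queries. To reach $n-2$ operations, we replace the random rotation by a random congruence. This allows steps and gradients to be followed in separate spaces, so that each operation uses up only one dimension.

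Section 2 defines the methods that we allow and states the main result. The examples are constructed in Section 3, the probabilistic tools are collected in Section 4, and the proof is given in Section 5. Section 6 examines the sharpness of the bound, and Section 7 draws conclusions.

## 2 The subproblem and the cost of its solution

Let $H$ be symmetric and $M$ symmetric positive definite, both of order $n\ge2$, and write $\|s\|_M^2=\langle s,Ms\rangle$. The subproblem is

$$\operatorname*{minimize}_{s\in\mathbf R^n}\quad q(s)\equiv\langle g,s\rangle+\tfrac12\langle s,Hs\rangle\quad\text{subject to}\quad\|s\|_M\le\Delta, \tag{2.1}$$

and its optimal value is $q^*$.

A *product* is the evaluation of $Hv$ or $Mv$, and a *solve* is the evaluation of $M^{-1}v$. Both are *operations*. A *method with budget $(a,b)$* is given $g$ and $\Delta$, performs at most $a$ products and $b$ solves, and returns a vector $s$. The order of the operations, their arguments and $s$ may be arbitrary measurable functions of the earlier answers and of a random seed. Arithmetic is exact, and all other work is free. Note that we allow products with $M$, although GLTR does not need them.

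**Theorem 2.1** *Suppose that $a+b\le n-2$, that $-1\le\theta_1\le\dots\le\theta_n\le1$, and that $\eta,\delta\in(0,1)$. Then there is a compactly supported distribution of pairs $(H,M)$ with the following properties.*

1. *For every $i$, the $i$-th smallest eigenvalue of $M^{-1}H$ is within $\eta$ of $\theta_i$.*
2. *For every method with budget $(a,b)$, with probability at least $1-\delta$,*
$$\langle s,Hs\rangle\ge(\theta_2-\eta)\|s\|_M^2. \tag{2.2}$$

Here $g$ and $\Delta$ are fixed independently of the random pair, and no bound on $\mathrm{cond}(M)$ is asserted. The consequence for (2.1) is as follows.

**Corollary 2.2** *Let $g$ and $\Delta>0$ be arbitrary, let $\epsilon,\eta,\delta\in(0,1)$, and suppose that $a+b\le n-2$. For every method with budget $(a,b)$, there is a pair $(H,M)$, with all eigenvalues of $M^{-1}H$ within $\eta$ of $\pm1$, for which $q^*\le-\Delta^2/4$ and*
$$\Pr[\,q(s)\le\epsilon q^*\,]\le\delta.$$

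**Proof.** We may assume that $\eta\le\frac12$. Apply Theorem 2.1 with $\theta_1=-1$ and $\theta_2=\dots=\theta_n=1$. A step to the boundary along the leftmost eigenvector, with the appropriate sign, shows that $q^*\le-\Delta^2/4$.

Multiplying $H$ and $M$ by the same constant does not affect the theorem. By compactness, we may thus assume that $\|g\|_{M^{-1}}^2<\epsilon\Delta^2/4$ throughout the support. Whenever (2.2) holds,
$$q(s)\ge-\|g\|_{M^{-1}}\|s\|_M+\tfrac14\|s\|_M^2\ge-\|g\|_{M^{-1}}^2>\epsilon q^*.$$
Averaging over the distribution gives the required pair. □

Gould et al. (1997, Section 6.1) observed that 10%, 90% and 99% of the optimal decrease were usually reached within a few iterations. The corollary shows that even the first of these cannot be guaranteed in $n/2-1$ iterations, each using one product and one solve, whatever the restarting strategy.

In what follows, $\|\cdot\|$ is the Euclidean or spectral norm. For $z\in\mathbf R^n$ we write $z=\bar z+z_ne_n$, and identify $\bar z$ with a vector of $\mathbf R^{n-1}$. If $\mathcal N$ is a subspace, then $\bar{\mathcal N}=\{\bar z\mid z\in\mathcal N\}$.

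## 3 A family of difficult subproblems

The leftmost eigenvector cannot be hidden where $M$ is largest, since products would amplify it. Nor can it be hidden where $M$ is smallest, since solves would do so. We therefore place it between a large and a small block of eigenvalues of $M$. Products will use up the first block, and solves the second, one dimension at a time.

Let $d_1+d_2=n-1$. Let $E_1$ be spanned by the first $d_1$ coordinate vectors and $E_2$ by the next $d_2$, with orthogonal projectors $\Pi_1$ and $\Pi_2$. For $\sigma\ge1$, define
$$\Sigma=\mathrm{diag}(\sigma I_{d_1},\ \sigma^{-1}I_{d_2},\ 1),\qquad \eta_0=\frac\eta8,\qquad\tau=\frac{\eta_0}{3n},\qquad\beta=\Big(\frac{8n^2}{\eta_0}\Big)^2.$$

We use three independent random matrices. The first, $W$, is symmetric of order $n-1$. Its entries on and above the diagonal are independent centred Gaussians, with variance two on the diagonal and one elsewhere. The other two, $S$ and $G$, have orders $p=n-1$ and $p=n$ respectively, and densities proportional to

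$$\mu(U)^{-\beta}\,|\det U|^{-p},\qquad\text{where}\quad\mu(U)=\max(\|U\|,\|U^{-1}\|). \tag{3.1}$$

Now set
$$\bar A=\mathrm{diag}(\theta_2,\dots,\theta_n)+\tau W,\qquad\bar B=S^TS,\qquad A=\mathrm{diag}(\bar A,\theta_1),\qquad B=\mathrm{diag}(\bar B,1),$$
and

$$H=G^T\Sigma A\Sigma G,\qquad M=G^T\Sigma B\Sigma G. \tag{3.2}$$

It follows that

$$M^{-1}=(G^{-T})^T\,\Sigma^{-1}B^{-1}\Sigma^{-1}\,G^{-T}. \tag{3.3}$$

The measure $|\det U|^{-p}dU$ is Haar measure on the invertible matrices, and is preserved by $U\mapsto U^{-T}$. Hence (3.1) is preserved too. Comparing (3.2) with (3.3), we see that products and solves play symmetric roles, with $E_1$ and $E_2$ exchanged.

**Lemma 3.1** *The function (3.1) is integrable, and the event*
$$\mathcal E=\{\tau\|W\|\le\eta_0,\ \ \mu(S)\le1+\eta_0,\ \ \mu(G)\le1+\eta_0\}$$
*has probability at least $\frac12$. On $\mathcal E$, property 1 of Theorem 2.1 holds. Moreover, (2.2) holds on $\mathcal E$ whenever $z=\Sigma Gs$ satisfies*
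$$|z_n|\le\tfrac12\sqrt\eta\,\|\bar z\|. \tag{3.4}$$

**Proof.** Let $V_p$ be the volume of the spectral-norm unit ball. The set $\{\mu\le t\}$ has Haar measure at most $V_pt^{2p^2}$. For $r\ge1$, the integral of (3.1) over $\{\mu\ge r\}$ is therefore at most
$$\int_r^\infty\beta t^{-\beta-1}V_pt^{2p^2}dt\le2V_pr^{-\beta/2}.$$
Since $\mu\ge1$, this proves integrability.

On the ball $\|U-I\|\le1/\beta$, whose volume is $V_p\beta^{-p^2}$, the function (3.1) is at least $\frac18$. Thus
$$\Pr[\mu>1+\eta_0]\le16\beta^{n^2}e^{-\beta\eta_0/4}\le16e^{-n^2\sqrt\beta}\le\tfrac18.$$
The expected value of $\|W\|_F^2$ is at most $n^2$, so $\Pr[\tau\|W\|>\eta_0]\le\frac19$. Hence $\Pr[\mathcal E]\ge\frac12$.

On $\mathcal E$, the quotient $\langle s,Hs\rangle/\|s\|_M^2=\langle z,Az\rangle/\langle z,Bz\rangle$ differs from the Rayleigh quotient of $\mathrm{diag}(\theta_2,\dots,\theta_n,\theta_1)$ at $z$ by at most $(1+\eta_0)^3-1\le\eta/2$. Property 1 follows from the minimax principle. Under (3.4), the latter quotient is at least $\theta_2-\eta/2$, which gives (2.2). □

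The distribution in Theorem 2.1 will be that of (3.2), conditioned on $\mathcal E$, for a sufficiently large $\sigma$. Its support is compact. On $\mathcal E$, the matrices $A$, $B^{\pm1}$, $S^{\pm1}$ and $G^{\pm1}$ all have norm at most two.

## 4 Random matrices which are partly known

In this section we work with the unconditioned distribution. A *disclosure* is the value of $Wv$, or of $Uv$, $U^Tv$, $U^{-1}v$ or $U^{-T}v$, where $U$ is $S$ or $G$. The choice of disclosure is determined by the earlier ones, which form the *history*. There will be at most $2n$ disclosures of each matrix. As each disclosure involves only one of $W$, $S$ and $G$, these remain independent given the history.

Let $\mathcal P$ be the subspace on which $U$ is known. It is spanned by the arguments of the disclosures $Uv$ and the values of the disclosures $U^{-1}v$. Let $\mathcal Q$ be the corresponding subspace for $U^T$. The matrices $U$ for which $U$ and $U^T$ take these known values form an affine space $\mathcal U$. Its directions are the matrices $F$ with $F\mathcal P=0$ and $F^T\mathcal Q=0$.

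**Lemma 4.1** *Suppose that $\mathcal P$ and $\mathcal Q$ are proper subspaces. Given the history, $U$ has a density on $\mathcal U$ proportional to $\mu(U)^{-\beta}|\det U|^{j-p}$, for some integer $0\le j\le2n$.*

**Proof.** We use induction, starting from (3.1). The values $Uv$ and $U^Tv$ are affine functions of $U$, so their disclosure merely restricts the density to a smaller affine space.

Now consider $x=U^{-1}v$. If $v\in U\mathcal P$, nothing is learnt. Otherwise $x\notin\mathcal P$. Since $\langle U^Tw,x\rangle=\langle w,v\rangle$ for $w\in\mathcal Q$, the vector $x$ lies in a known translate of $(U^T\mathcal Q)^\perp$. The derivative of $U\mapsto x$ is the composition
$$F\ \mapsto\ Fx\ \mapsto\ -U^{-1}Fx.$$
The first map is onto $\mathcal Q^\perp$, with Jacobian $\mathrm{dist}(x,\mathcal P)^{p-\dim\mathcal Q}$. The second maps $\mathcal Q^\perp$ onto $(U^T\mathcal Q)^\perp$.

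With respect to the splittings $U^T\mathcal Q\oplus(U^T\mathcal Q)^\perp$ and $\mathcal Q\oplus\mathcal Q^\perp$, the matrix $U$ is block triangular, and its first diagonal block is known. The second map therefore has Jacobian equal to a known constant divided by $|\det U|$.

Thus, on each fibre $\{U\in\mathcal U\mid Ux=v\}$, the Jacobian of $U\mapsto x$ is a positive constant divided by $|\det U|$. By the coarea formula, the conditional density on the fibre is proportional to the old density times $|\det U|$. The case $U^{-T}v$ follows by transposition. □

A disclosure of $U$ is also a disclosure of $U^{-T}$, which has the same distribution. The lemma therefore applies equally to $U^{-T}$.

We shall disclose $S$ only in pairs. To *disclose $\bar Bv$* means to disclose $Sv$ and then $S^T(Sv)$. To *disclose $\bar B^{-1}v$* means to disclose $S^{-T}v$ and then $S^{-1}(S^{-T}v)$. If $\bar B$ is known on $\mathcal K$ as a result, then $S$ is known on $\mathcal K$ and $S^T$ on $S\mathcal K$.

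**Lemma 4.2** *Let $\rho\in(0,1]$. Suppose that the history determines a unit vector $x$ and a vector $\omega$, and that one of the following holds.*

1. *$D$ is $G$ or $G^{-T}$, $x$ is orthogonal to the subspace on which $D$ is known, and $\omega$ is at distance $\gamma>0$ from the subspace on which $D^T$ is known.*
2. *$D$ is $\bar A$, $\bar B$ or $\bar B^{-1}$, $x$ is orthogonal to the subspace $\mathcal K$ on which $D$ is known, and $\mathrm{dist}(\omega,\mathcal K)=\gamma>0$.*

*Then, given the history,*
$$\Pr\big[\,\mathcal E\ \text{and}\ |\langle\omega,Dx\rangle|\le\gamma\rho^2\,\big]\le48\beta\rho.$$

**Proof.** In the setting of Lemma 4.1, take unit vectors $y\perp\mathcal P$ and $w\perp\mathcal Q$, and partition $\mathcal U$ into the parallel lines $U+twy^T$. If $\mu(U)\le2$ and $|t|\le1/(4\beta)$, then $U+twy^T=(I+F)U$, where $F$ has rank at most one and $\|F\|\le1/(2\beta)$. The density at this point is at least $(1-1/(2\beta))^{2\beta}\ge\frac14$ times that at $U$. Hence

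$$\text{the conditional density of }t\text{ on each line is at most }8\beta\text{ wherever }\mu\le2. \tag{4.1}$$

In case 1, take $U=D$ and $y=x$, and let $w$ be the normalized component of $\omega$ orthogonal to $\mathcal Q$. Along each line, $\langle\omega,Dx\rangle$ is affine with slope $\gamma$. By (4.1), the probability is at most $16\beta\rho^2$.

In case 2, let $\gamma\omega_0$ be the component of $\omega$ orthogonal to $\mathcal K$. Suppose first that $D=\bar A$. By orthogonal invariance and induction on the disclosures, the compression of $W$ to $\mathcal K^\perp$ retains its Gaussian distribution. Thus $\langle\omega,Dx\rangle$ is Gaussian with variance $\tau^2\gamma^2(1+\langle\omega_0,x\rangle^2)$, and the probability is at most $\rho^2/\tau\le\beta\rho$.

If $D=\bar B$, take $U=S$ and any unit $w\perp S\mathcal K$. Let $y$ be the longer of $\omega_0\pm x$, normalized. Along each line, $\langle S\omega,Sx\rangle$ is a quadratic in $t$, whose leading coefficient $\langle y,\omega\rangle\langle y,x\rangle$ has modulus at least $\gamma/2$. The quadratic can have modulus at most $\gamma\rho^2$ only within $\sqrt2\rho$ of one of its complex roots. The set of such real $t$ has length less than $6\rho$, and (4.1) gives the result. For $D=\bar B^{-1}$, use $U=S^{-T}$. □

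## 5 The lower bound

We now prove Theorem 2.1, with
$$d_1=a+1\qquad\text{and}\qquad d_2=n-2-a\ge b.$$
Our estimates will be uniform over methods, so we may fix the random seed. We also discard every operation whose answer follows from earlier ones by linearity and by the fact that $M$ and $M^{-1}$ are inverses.

### 5.1 Answering the operations

We answer each operation through disclosures, which reveal more than the method itself sees. Write
$$G_1=G,\qquad G_2=G^{-T},\qquad\Sigma_1=\Sigma,\qquad\Sigma_2=\Sigma^{-1}.$$
We maintain matrices $X_1$ and $R_1$, with a column for each product, and $X_2$ and $R_2$, with a column for each solve. Each $X_i$ has orthonormal columns.

Let $P_1$ be spanned by the columns of $X_1$ and the answers to the solves. Let $P_2$ be spanned by the columns of $X_2$ and the answers to the products. The arguments of past products will lie in $P_1$, and those of past solves in $P_2$. The transformed spaces $Z_i=\Sigma_iG_iP_i$ will satisfy

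$$Z_1=\mathrm{range}(\Sigma_1G_1X_1)+\mathrm{range}(R_2),\qquad Z_2=\mathrm{range}(\Sigma_2G_2X_2)+\mathrm{range}(R_1). \tag{5.1}$$

The matrix $G$ is known on $P_1$, and $G^T$ is known on $\Sigma Z_2$.

Consider a product with argument $v$. Let $D=A$ if it is a product with $H$, and $D=B$ otherwise. Let $\mathcal N$ be the image under $\Sigma G$ of the subspace on which this product is determined by earlier operations. Then $\mathcal N\subseteq Z_1$ and $D\mathcal N\subseteq Z_2$, and the leading block $\bar D$ is known on $\bar{\mathcal N}$.

> **Algorithm 5.1: Answering a product**
>
> 1. Choose a unit vector $x\perp P_1$ such that $v\in P_1+\mathrm{span}\{x\}$. Disclose $Gx$, and append $x$ to $X_1$.
> 2. Choose $\xi\in\mathcal N+\mathrm{span}\{\Sigma Gv\}$ such that $\bar\xi$ is a unit vector orthogonal to $\bar{\mathcal N}$. Disclose $\bar D\bar\xi$, and append $D\xi$ to $R_1$.
> 3. Disclose $G^T(\Sigma D\xi)$.

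All choices follow fixed measurable rules. Step 1 is possible since $\dim P_1\le n-2$, and it determines $\Sigma Gv$. Step 2 is possible unless $\mathcal N+\mathrm{span}\{\Sigma Gv\}$ contains $e_n$, in which case we declare a *breakdown*. After Step 3, the answer $G^T\Sigma D\Sigma Gv$ is determined by linearity, and (5.1) still holds.

A solve is answered in the same way, with the indices 1 and 2 exchanged, $G$ and $\Sigma$ replaced by $G_2$ and $\Sigma_2$, and $D=B^{-1}$.

### 5.2 The induction

We shall monitor the square matrices
$$\Gamma_i=(\Pi_iG_iX_i)^TR_i\qquad(i=1,2)$$
and the last rows $e_n^TR_i$. Empty matrices have norm zero. After a breakdown, or once a $\Gamma_i$ is singular, all monitored quantities are regarded as infinite.

Call a random variable $K\in[0,\infty]$ *tame* if, for every $\delta'>0$, there are $K_0$ and $\sigma_0$, independent of the method, such that
$$\Pr[\,\mathcal E\text{ and }K>K_0\,]\le\delta'\qquad\text{for all }\sigma\ge\sigma_0.$$
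Sums and products of tame variables are tame. So is a variable which has a tame bound whenever $\sigma$ exceeds another tame variable. Lemma 4.2 says that $\gamma/|\langle\omega,Dx\rangle|$ is tame.

The following estimate will be used three times.

**Lemma 5.1** *Let $U_1$, $U_2$ and $V=\Pi_1V$ be matrices with $n$ rows and tame norms, with $V^TU_1$ square. Suppose that $\sigma\|\Pi_2U_1\|$ and $\|(V^TU_1)^{-1}\|$ are tame, and that $\Pi_2U_2$ has a left inverse of tame norm. Then there is a tame $K$ such that*
$$\|\omega\|+\|c_1\|+\|c_2\|\le K\|\omega-\bar z\|$$
*for every $z=U_1c_1+U_2c_2$ and every $\omega\in E_1$ with $V^T\omega=0$.*

**Proof.** Let $r=\omega-\bar z$. Both $\Pi_2$ and $V^T$ annihilate $\omega$. Applying them to $r$ gives, for a tame $K'$,
$$\|c_2\|\le K'(\|r\|+\|c_1\|/\sigma)\qquad\text{and}\qquad\|c_1\|\le K'(\|r\|+\|c_2\|).$$
If $\sigma\ge2K'^2$, these bound $\|c_1\|$ and $\|c_2\|$ by tame multiples of $\|r\|$. The same then holds for $\omega=r+\bar z$. □

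**Lemma 5.2** *After each operation, $\|\Gamma_i^{-1}\|$ and $\sigma\|e_n^TR_i\|$ are tame for $i=1,2$. Moreover, if Step 1 of Algorithm 5.1 is then applied to any $v$ determined by the history, there is a tame $K$ such that*
$$|z_n|\le K\sigma^{-1}\|\bar z\|\qquad\text{for all }z\in Z_1+\mathrm{span}\{\Sigma Gx\}. \tag{5.2}$$
*Both assertions also hold before the first operation.*

**Proof.** The first assertion is initially trivial. Suppose that it holds at some stage. We prove (5.2), and then show that the first assertion survives a product. The argument for a solve is symmetric. It needs $X_2$ to have fewer than $d_2$ columns, which is true before every solve since $b\le d_2$.

Throughout, $X_i$, $R_i$ and $Z_i$ denote values before the operation. Write $F_i=\Pi_iG_iX_i$, so that $\Gamma_i=F_i^TR_i$. The norms of $F_i$ and $R_i$ are tame. The matrices $F_i$ and $\Pi_iR_i$ have the left inverses $\Gamma_i^{-T}R_i^T$ and $\Gamma_i^{-1}F_i^T$, whose norms are also tame.

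Firstly, we show that $f=\Pi_1Gx$ is not close to the range of $F_1$. As $F_1$ has at most $a<d_1$ columns, the history determines a unit vector $\omega\in E_1$ with $F_1^T\omega=0$. Apply Lemma 5.1 with
$$U_1=\sigma^{-1}\Sigma R_1,\qquad U_2=G_2X_2,\qquad V=F_1.$$
Here $V^TU_1=\Gamma_1$ and $\Pi_2U_1=\sigma^{-2}\Pi_2R_1$. By (5.1), the columns of $U_1$ and $U_2$ span $\Sigma Z_2$. Hence $1/\mathrm{dist}(\omega,\Sigma Z_2)$ is tame. Since $\Sigma Z_2$ is the subspace on which $G^T$ is known, case 1 of Lemma 4.2 shows that

$$1/|\langle\omega,f\rangle|=1/|\langle\omega,Gx\rangle|\quad\text{is tame}. \tag{5.3}$$

It follows that $F_+=(F_1\ \ f)$ has a left inverse of tame norm. Indeed, the last component of $c$ is recovered from $\langle\omega,F_+c\rangle$, and the others from the left inverse of $F_1$.

Secondly, we prove (5.2). Apply Lemma 5.1, with the zero vector in the role of $\omega$, to
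$$U_1=\sigma^{-1}\Sigma G(X_1\ \ x),\qquad U_2=R_2,\qquad V=F_+.$$
Here $V^TU_1=F_+^TF_+$. Every $z$ in (5.2) has the form $U_1c_1+U_2c_2$, and the lemma bounds $\|c_1\|+\|c_2\|$ by a tame multiple of $\|\bar z\|$. On $\mathcal E$,
$$|z_n|\le2\sigma^{-1}\|c_1\|+\|e_n^TR_2\|\,\|c_2\|,$$
and (5.2) follows. Whenever its constant is finite, there is no breakdown, and $|(D\xi)_n|\le|\xi_n|\le K/\sigma$. Thus $\sigma\|e_n^TR_1\|$ remains tame.

Thirdly, consider the new $\Gamma_1$, which is $F_+^T(R_1\ \ D\xi)$. Its entries are bounded on $\mathcal E$, and its leading block has an inverse of tame norm. By the block inverse formula, it suffices to show that the reciprocal of the Schur complement of this block has tame modulus. This Schur complement is
$$\langle\omega',\bar D\bar\xi\rangle,\qquad\text{where}\quad\omega'=f-F_1\Gamma_1^{-T}R_1^Tf.$$
The vector $\omega'$ is determined once Step 1 is complete. It satisfies
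$$\omega'\in E_1,\qquad R_1^T\omega'=0\qquad\text{and}\qquad\|\omega'\|\ge|\langle\omega,f\rangle|.$$
Apply Lemma 5.1 to $\omega'$, with
$$U_1=\sigma^{-1}\Sigma GX_1,\qquad U_2=R_2,\qquad V=\Pi_1R_1,$$
for which $V^TU_1=\Gamma_1^T$. Together with (5.3), this shows that $1/\mathrm{dist}(\omega',\bar Z_1)$ is tame. As $\mathcal N\subseteq Z_1$, so is $1/\mathrm{dist}(\omega',\bar{\mathcal N})$. Case 2 of Lemma 4.2 now shows that $1/|\langle\omega',\bar D\bar\xi\rangle|$ is tame.

Finally, a product does not change $\Gamma_2$ or $R_2$. This completes the induction. □

**Proof of Theorem 2.1.** When the method stops, apply Step 1 of Algorithm 5.1 to $v=s$. Then $z=\Sigma Gs$ satisfies (5.2). As $K$ is tame, we may fix $\sigma$, independently of the method, so that
$$\Pr[\,\mathcal E\text{ and }K/\sigma>\tfrac12\sqrt\eta\,]\le\delta/2.$$
Since $\Pr[\mathcal E]\ge\frac12$, inequality (3.4) holds with probability at least $1-\delta$ given $\mathcal E$. The theorem follows from Lemma 3.1. □

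## 6 Sharpness of the bound

### 6.1 Are $n$ operations nearly enough?

They are, because an isotropic vector can be assembled from a leading block of $M$ and the complementary block of $M^{-1}$. This is the familiar relation between a Schur complement and a block of the inverse.

> **Algorithm 6.1: GLTR with an isotropic restart**
>
> Let $0\le i\le n$ and $k\ge1$ be given. Write $I_n=(J_1\ \ J_2)$, where $J_1$ has $i$ columns.
>
> 1. Compute $MJ_1$ and $M^{-1}J_2$. Factorize $J_1^TMJ_1=L_1L_1^T$ and $J_2^TM^{-1}J_2=L_2L_2^T$.
> 2. Draw a standard Gaussian vector $(\zeta_1,\zeta_2)$, and set $t=MJ_1L_1^{-T}\zeta_1+J_2L_2^{-T}\zeta_2$.
> 3. Generate up to $k$ preconditioned Lanczos vectors from each of $g$ and $t$. Solve (2.1) over their joint span.

For the analysis we use Corollary 2 of Carmon and Duchi (2018). Let $M=I$, and let $v$ be uniformly distributed on the unit sphere. Their result states that, with probability at least $1-\delta$, minimizing over the sum of the Krylov spaces of order $k$ generated by $g$ and $v$ gives

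$$q(s)-q^*\le\frac{(\lambda_{\max}(H)-\lambda_{\min}(H))\Delta^2}{(2k-1)^2}\Big[16+2\ln^2\frac{2\sqrt n}\delta\Big]. \tag{6.1}$$

**Theorem 6.1** *Suppose that the eigenvalues of $M^{-1}H$ lie in $[-2,2]$, and let $\epsilon,\delta\in(0,1)$. Let $k$ be the least positive integer with*
$$\epsilon(2k-1)^2\ge64+8\ln^2(2\sqrt n/\delta).$$
*If $\min(a,b)\ge2k$ and $a+b\ge n+4k$, then Algorithm 6.1 with $i=\min(n,a-2k)$ has budget $(a,b)$. With probability at least $1-\delta$, it returns a feasible $s$ with $q(s)\le q^*+\epsilon\Delta^2$.*

**Proof.** The algorithm uses at most $i+2k\le a$ products and $n-i+2k\le b$ solves. The Lanczos recurrences supply the images under $H$ and $M$ of every basis vector, so the projected problem needs no further operations.

Since $J_1^TJ_2=0$, the matrix
$$(M^{1/2}J_1L_1^{-T}\quad M^{-1/2}J_2L_2^{-T})$$
is orthogonal. Hence $M^{-1/2}t$ is a standard Gaussian vector, and (6.1) applies in the variables $M^{1/2}s$. □

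Now fix $\epsilon<\frac14$ and $\delta$, and consider the task of reaching an error of $\epsilon\Delta^2$ on this class of problems. By Corollary 2.2, the infimum of the success probability is zero when $a+b\le n-2$. Theorem 6.1 raises it to $1-\delta$ by adding $O(\log n)$ operations of each kind to any budget with $a+b=n-2$.

### 6.2 What if products with $M$ are unavailable?

With $i=0$, Algorithm 6.1 uses no products with $M$. The least sufficient value of $a+b$ is therefore unchanged, up to $O(\log n)$. For the task of finding negative curvature, every division of the work remains possible.

**Theorem 6.2** *Suppose that the leftmost eigenvalue of $M^{-1}H$ is $-\theta<0$, and that the rightmost is at most $\chi\theta$, where $\chi\ge1$ is known. Let $\delta\in(0,1)$ and $k=\lceil\sqrt\chi\,\ln(10\chi n/\delta^2)\rceil$. Without products with $M$, a vector $s$ with $\langle s,Hs\rangle<0$ can be found*

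1. *with probability at least $1-\delta$ and budget $(i+k+1,\ n-i+k)$, for any $0\le i\le n$;*
2. *with probability at least $(1-\delta)/2$ and at most $\lceil n/2\rceil+2k+1$ operations in total.*

**Proof.** The first stage computes $J_1^THJ_1$. If this matrix has a negative eigenvalue, we are done. Otherwise, the second stage computes $M^{-1}J_2$, generates up to $k+1$ Lanczos vectors from $t=J_2L_2^{-T}\zeta_2$, and returns the leftmost Ritz vector. As $M^{-1}t$ is already known, the cost is as stated in part 1.

To analyse the second stage, let $C=\theta^{-1}M^{-1/2}HM^{-1/2}$, and let $u$ be a unit vector with $Cu=-u$. The vector $v=M^{-1/2}t$ is standard Gaussian on the orthogonal complement of $\mathrm{range}(M^{1/2}J_1)$. Let $w$ be the projection of $u$ on that complement. Since $J_1^THJ_1$ is positive semi-definite,
$$0\le\langle u-w,C(u-w)\rangle\le-1+(2+\chi)\|w\|^2,$$
and so $\|w\|^2\ge1/(3\chi)$. Thus, with probability at least $1-\delta$,
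$$\langle u,v\rangle^2\ge\delta^2/(12\chi)\qquad\text{and}\qquad\|v\|^2\le2n/\delta.$$

Let $\pi$ be the Chebyshev polynomial of degree $k$ for the interval $[0,\chi]$. It has modulus at most one there, while $|\pi(-1)|\ge\frac12(1+2/\sqrt\chi)^k\ge\frac12e^{k/\sqrt\chi}$. Hence
$$\langle\pi(C)v,C\pi(C)v\rangle\le-\frac{\delta^2e^{2k/\sqrt\chi}}{48\chi}+\frac{2\chi n}\delta<0.$$
The Krylov space therefore contains a direction of negative curvature, which proves part 1.

For part 2, take $i=\lfloor n/2\rfloor$ and toss a coin to decide which single stage to run. For every problem, one of the two stages succeeds with probability at least $1-\delta$. □

Part 2 explains why Theorem 2.1 fixes $a$ and $b$ separately. A method which may divide $N$ operations as it pleases has budget $(N,N)$. Its worst-case probability of finding negative curvature is therefore zero when $N\le n/2-1$. For fixed $\chi$, this probability is almost one half when $N=n/2+O(\log n)$.

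### 6.3 How ill-conditioned must the preconditioner be?

With constant probability, an ordinary random vector has relative component at least of order $(n\,\mathrm{cond}(M))^{-1/2}$ along the leftmost eigenvector (Ge et al., 2016). On the spectra of Corollary 2.2, the Lanczos method then needs only $O(\log(n\,\mathrm{cond}(M)))$ iterations. A linear lower bound on the total work thus requires a condition number exponential in $n$. If we give up the sharp constant, our examples need little more than this.

**Theorem 6.3** *Suppose that $n\ge4N+3$. Then the conclusions of Theorem 2.1 hold for all methods using at most $N$ operations in total, with a distribution on which*
$$\mathrm{cond}(M)\le\big(n/(\eta\delta)\big)^{c(N+1)},$$
*where $c$ is an absolute constant.*

**Proof.** Take $d_1,d_2\ge2N+1$, and answer the operations as in Section 5.1. Let $\phi$ be the least number such that $|z_n|\le\phi\|\bar z\|$ on both $Z_1$ and $Z_2$. Initially $\phi=0$.

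Each operation enlarges these spaces twice, and the final vector $s$ enlarges $Z_1$ once. For a product, the vectors added are $z=\sigma^{-1}\Sigma Gx$ and $z=D\xi$. On $\mathcal E$, each satisfies $\|\bar z\|\le2$ and $|z_n|\le2/\sigma+\phi$, for the current $\phi$.

Before each enlargement, $\dim(Z_1+Z_2)\le2N$. There is thus a unit vector $\omega\in E_1$ orthogonal to $Z_1+Z_2$, and hence to $\Sigma Z_2$ and $\bar{\mathcal N}$. For a solve, we take $\omega\in E_2$ instead. Let $\rho=\delta/(48\beta n)$. By Lemma 4.2 with $\gamma=1$, all of the at most $2N+1$ enlargements satisfy $|\langle\omega,z\rangle|>\rho^2$, with probability at least $1-\delta$ given $\mathcal E$.

Suppose that they do. Let $y=v+\alpha z$, where $v$ belongs to the space being enlarged. Then $|\alpha|\rho^2\le|\langle\omega,y\rangle|\le\|\bar y\|$, and so
$$|y_n|\le\phi\|\bar y\|+|\alpha|(\phi\|\bar z\|+|z_n|)\le\Big(\phi+\frac{3\phi+2/\sigma}{\rho^2}\Big)\|\bar y\|.$$
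Each enlargement therefore multiplies $\phi+1/\sigma$ by at most $4/\rho^2$, and no breakdown occurs. The choice $\sigma=2\eta^{-1/2}(4/\rho^2)^{2N+1}$ gives (3.4).

Finally, $\mathrm{cond}(M)\le64\sigma^4$ on $\mathcal E$, and $1/\rho$ is bounded by a polynomial in $n/(\eta\delta)$. □

## 7 Perspectives and conclusions

The standard bounds for the preconditioned conjugate-gradient method involve only the spectrum of $M^{-1}H$, and it does not matter how $M$ is supplied. For the nonconvex trust-region subproblem it matters greatly. At fixed accuracy, a factor of $M$ allows the hard case to be resolved with $O(\log n)$ Hessian products. With a black box of unrestricted condition number, the budgets for products and solves must sum to at least $n-1$, and Section 6 shows that little more is needed. When a factorization $M=LL^T$ is available, as it is for the preconditioners tested by Gould et al. (1997), a restart should therefore be drawn as $L\zeta$ with $\zeta$ Gaussian.

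Our examples limit what can be guaranteed, and do not predict typical behaviour. For large $n$, their condition numbers are far beyond what double precision can resolve.

Three questions remain open. Our proof of Theorem 2.1 gives no explicit condition number, and we do not know whether $e^{O(n)}$ suffices at the threshold $n-2$. The theorem concerns producing a step, and does not cover the easier task of deciding whether $H$ is indefinite. Lastly, we have not determined the best success probability for methods which may freely divide between $n/2$ and $n$ operations.
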